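# Auxiliary Variables in LMI Descriptions of Generic IQC Problems: A Sharp Fourth-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman–Yakubovich–Popov lemma turns an IQC optimization problem with $n$ decision variables, $m$ states and an $r\times r$ frequency inequality into a linear matrix inequality (LMI) with $m(m+1)/2$ auxiliary variables. We ask how many are needed when $n$ is small. The feasible set is assumed nonempty and bounded, and any exact LMI description of it is allowed, of any matrix size. We prove that $O(n^2r^2m^{1/4})$ auxiliary variables suffice for almost all data. The exponent is sharp: for $r=1$ and $4\le n\le m$, almost every problem in a nonempty open set needs at least $2(m+1)^{1/4}-n-1$. If, on the closure of the feasible set, the determinant of the frequency inequality has only double zeros, at most $k$ at a time, then $O(nk+k^2r^2)$ auxiliary variables suffice for every $m$.

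**Keywords:** integral quadratic constraint, KYP lemma, auxiliary variable, spectrahedral shadow.

**AMS classification:** 93D09, 90C22, 14P10

## 1 Introduction

Robustness analysis with Integral Quadratic Constraints (IQC) leads to the optimization of a few multiplier coefficients subject to a frequency dependent matrix inequality [14]. The Kalman–Yakubovich–Popov (KYP) lemma [17] replaces this inequality by an LMI that contains an unknown symmetric matrix of the order of the state space. In one example of Kao [12], a problem with 11 decision variables and 100 states acquires 5050 auxiliary variables in this way.

Several methods have been designed to escape this overhead. Kao [12] and Kao and Megretski [13] abandon the LMI and use barrier functions of the original variables, defined by frequency integrals. Gramlich, Holicki, Scherer and Ebenbauer [11] eliminate the matrix variable through a Riccati equation. Vandenberghe, Balakrishnan, Wallin, Hansson and Roh [21] keep the semidefinite program and reduce its dual. These methods speed up the computation, but they do not tell us whether the overhead is forced by the LMI format or only by the KYP lemma. In the regime of [12], with few decision variables and many states, how many auxiliary variables does an exact LMI description of the feasible set need?

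The theory of semidefinite lifts [9, 10] has mainly measured descriptions by matrix size. Averkov [1] determined the least block size for cones of sums of squares. The closest result for our setting is due to Scheiderer [20]. It implies that a scalar frequency inequality in $n$ variables has a description with blocks of size $1+\lfloor n/2\rfloor$, but it does not bound the number of variables. Nie [15] showed that cones of nonnegative polynomials cannot in general be described without auxiliary variables. For fixed $n$, we know of no earlier general upper bound below order $m^2$, and of no lower bound that grows as a power of $m$.

In this paper we determine the order of growth for generic problems with a nonempty bounded feasible set. For almost all data, $O(n^2r^2m^{1/4})$ auxiliary variables suffice (Theorem 1 and Corollary 1). For $r=1$ and $4\le n\le m$, at least $2(m+1)^{1/4}-n-1$ are necessary almost everywhere on a nonempty open set of data (Theorem 3). In those problems two active frequencies can merge. When active frequencies are simple and bounded in number, the dependence on $m$ disappears (Theorem 2). The matrix size is unrestricted throughout, and we make no claim about running time.

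The upper bound rests on a polynomial identity of degree four. The lower bound is obtained by differentiating a hypothetical description with respect to the problem data.

Section 2 states the problem, and Section 3 reviews positive kernels. Section 4 constructs the new descriptions, and Section 5 proves the lower bound. Section 6 compares the results with the KYP description, and Section 7 gives examples. The genericity argument is in the Appendix.

## 2 Notation and the Problem Under Study

We write $M^*$ for the conjugate transpose, and $M>0$, $M\ge0$ for positive definiteness and semidefiniteness. The unit circle is $\mathbf T$. The letter $C$ denotes absolute constants, and "almost all" refers to Lebesgue measure. A family of Laurent polynomials is *bounded* if its exponents and its coefficients are bounded.

### IQC Optimization Problems

Let $A\in\mathbf R^{m\times m}$ be Hurwitz, let $B\in\mathbf R^{m\times r}$, and let $\Sigma_0,\dots,\Sigma_n$ be real symmetric matrices of order $m+r$, where $m,n,r\ge1$. As in [12], put

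$$\mathbf H(\omega,\lambda)=\mathbf H_0(\omega)+\sum_{i=1}^n\lambda_i\mathbf H_i(\omega),\qquad 
\mathbf H_i(\omega)=\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}^*\Sigma_i\begin{bmatrix}(j\omega I-A)^{-1}B\\ I\end{bmatrix}.$$

An IQC optimization problem minimizes a linear function over

$$\Omega=\{\lambda\in\mathbf R^n\mid \mathbf H(\omega,\lambda)>0\ \ \forall\omega\in[0,\infty]\}.$$

**We assume throughout that $\Omega$ is nonempty and bounded.** Its closure $\overline\Omega$ is then given by the non-strict inequality. Since the data are real, $[0,\infty]$ may be replaced by $\mathbf R\cup\{\infty\}$.

An *LMI description with $\alpha$ auxiliary variables* is an affine map $L$ from $\mathbf R^n\times\mathbf R^\alpha$ to real symmetric matrices of some size such that

$$\Omega\subset\{\lambda\mid L(\lambda,y)\ge0\text{ for some }y\in\mathbf R^\alpha\}\subset\overline\Omega .\tag{1}$$

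This covers both strict and non-strict formulations. Hermitian LMIs are also covered, since they become real when the size is doubled. Let $\operatorname{aux}(\Omega)$ be the least possible $\alpha$. The KYP lemma gives

$$\operatorname{aux}(\Omega)\le m(m+1)/2.\tag{2}$$

The problem has *contact order at most $k$* if, for every $\lambda\in\overline\Omega$, the function $\det\mathbf H(\cdot,\lambda)$ is not identically zero and has at most $2k$ zeros on $\mathbf R\cup\{\infty\}$, counted with multiplicity. These zeros are the *active frequencies*. Their multiplicities are even, and $k\geq1$ because $\Omega$ has a boundary. The contacts are *simple* if every such multiplicity equals two.

## 3 Positive Kernels

This section recalls the Gram matrix method for trigonometric polynomials. The material is standard; see [8].

Put $z=(1+j\omega)/(1-j\omega)\in\mathbf T$ and

$$T_\lambda(z)=T_0(z)+\sum_{i=1}^n\lambda_iT_i(z)=\frac{|\det(j\omega I-A)|^2}{(1+\omega^2)^m}\,\mathbf H(\omega,\lambda).\tag{3}$$

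We have $1/(1-j\omega)=(z+1)/2$ and $j\omega/(1-j\omega)=(z-1)/2$. Hence each $T_i$ is a Laurent polynomial of degree at most $m$, meaning that its exponents lie in $[-m,m]$. The scalar factor in (3) is positive and finite on the extended axis. It therefore affects neither positivity nor the multiplicities of the zeros.

A *kernel* is an $r\times r$ Laurent polynomial

$$K(z,w)=\sum_{a,b}K_{ab}z^{-a}w^b,\qquad z,w\in\mathbf T.$$

Its coefficient matrix is the block matrix $[K]=(K_{ab})$, and its *diagonal* is $\Delta K(z)=K(z,z)$. The kernel is *Hermitian* if $[K]$ is Hermitian, that is, if $K(z,w)=K(w,z)^*$. It is *positive* if $[K]\ge0$, that is, if $K=G(z)^*G(w)$ for a rectangular Laurent polynomial $G$. If $K$ is positive, then $\Delta K\ge0$ on $\mathbf T$, and $\Theta(z)^*K\Theta(w)$ is positive for every $r\times r$ polynomial $\Theta$.

**Lemma 1.** *Let $\mathcal W$ be a finite dimensional real space of Hermitian kernels. If every $T_\lambda$ with $\lambda\in\overline\Omega$ is the diagonal of a positive kernel in $\mathcal W$, then $\operatorname{aux}(\Omega)\le\dim\mathcal W$.*

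*Proof.* Since $\Omega$ is open and nonempty, $\Delta\mathcal W$ contains $T_0,\dots,T_n$. Choose $K_i\in\mathcal W$ with $\Delta K_i=T_i$, and a basis $N_1,\dots,N_\alpha$ of $\mathcal W\cap\ker\Delta$. The LMI

$$[K_0]+\sum_i\lambda_i[K_i]+\sum_ly_l[N_l]\ge0\tag{4}$$

is solvable in $y$ exactly when $\lambda\in\overline\Omega$. $\square$

We also use the matrix Fejér–Riesz theorem [18]. It states that an $r\times r$ Laurent polynomial of degree at most $M$ that is positive semidefinite on $\mathbf T$ equals $G^*G$ there, for an $r\times r$ polynomial $G$ of degree at most $M$.

## 4 New LMI Descriptions for IQC Optimization Problems

We first show that the positivity required in Lemma 1 follows from a divisibility condition, at a cost independent of $m$. We then meet this condition in two ways.

### 4.1 From Divisibility to Positivity

**Lemma 2.** *Let $T^0$ be a Laurent polynomial of degree at most $M$ with $T^0\ge0$ on $\mathbf T$. Suppose that $\det T^0$ has exactly $2\ell$ zeros on $\mathbf T$, counted with multiplicity. There is a $\delta>0$ such that every $T\ge0$ of degree at most $M$ sufficiently close to $T^0$ factors on $\mathbf T$ as*

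$$T=\Theta^*U\Theta,\qquad U\ge\delta I.\tag{5}$$

*Here $U$ is a Laurent polynomial, and $q=\det\Theta$ is monic of degree $\ell$ with zeros in $1/2\le|z|\le2$. Both $\Theta$ and $q\Theta^{-1}$ are polynomials of degree at most $\ell$, with coefficients bounded in terms of $\ell$.*

*Proof.* Choose $\varrho\in(1/2,1)$ so that all zeros of $\det T^0$ in the annulus $\mathcal A=\{\varrho\le|z|\le1/\varrho\}$ lie on $\mathbf T$. For $T$ near $T^0$, the function $\det T$ is bounded away from zero on $\partial\mathcal A$. By Rouché's theorem it has $2\ell$ zeros in $\mathcal A$.

Write $T=G^*G$. The factors $G$ are bounded by Parseval's identity, and

$$\det T(z)=\det G(z)\,\overline{\det G(1/\bar z)}.$$

Thus $\det G$ has $\ell$ zeros in $\mathcal A$ and is uniformly bounded away from zero on $\partial\mathcal A$.

Let $t$ be one of these zeros, let $v$ be a unit vector with $G(t)v=0$, and put $\theta(z)=I-vv^*+(z-t)vv^*$. Then $\det\theta=z-t$, the matrix $(z-t)\theta^{-1}$ is a polynomial of degree at most one, and

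$$G\theta^{-1}=G(I-vv^*)+\frac{Gv}{z-t}v^*$$

is again a bounded polynomial. After $\ell$ such steps we have $G=G_1\Theta$, with $\Theta$ as stated and $G_1$ bounded.

The function $\det G_1=\det G/q$ has no zeros in $\mathcal A$ and is uniformly bounded away from zero on $\partial\mathcal A$. By the minimum modulus principle the same bound holds on $\mathbf T$. Hence $U=G_1^*G_1\ge\delta I$ with a uniform $\delta>0$. $\square$

The next lemma adapts the averaging idea used to factor strictly positive trigonometric polynomials (see Dritschel [7]). What matters here is that a single affine map works for all $W$.

**Lemma 3.** *Given an integer $d\ge1$ and $\beta,\delta>0$, there are scalar Hermitian kernels $\kappa,\nu$ with $\Delta\kappa=1$ and $\Delta\nu=0$ that have the following property. If $W$ is a Hermitian kernel with exponents in $[-d,d]$, $\|[W]\|\le\beta$ and $\Delta W\ge\delta I$, then $\kappa W+\nu I$ is positive.*

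*Proof.* Take an integer $D\ge\max(2d,\,16d^2\beta/\delta)$ and put $\kappa=D^{-1}\sum_{l=1}^Dz^{-l}w^l$. The blocks of $D[\kappa W]$ are

$$\sum_{l=1}^DW_{a-l,b-l},\qquad a,b\in J=\{1-d,\dots,D+d\}.$$

If the sum is extended to all integers $l$, we obtain the block Toeplitz matrix of $\Delta W$ on $J$. That matrix is at least $\delta I$.

Only the $4d$ additional indices $1-2d\le l\le0$ and $D<l\le D+2d$ contribute to the difference. Each contributes a Hermitian matrix of norm at most $\beta$, supported on the first $2d$ or the last $2d$ indices of $J$. With $\Pi$ the coordinate projection onto these $4d$ indices, we get

$$D[\kappa W]\ge\delta I-4d\beta\,\Pi .$$

Define $\nu$ by the diagonal matrix

$$D[\nu]=4d\beta\,\Pi-\frac{16d^2\beta}{D+2d}I$$

on $J$. Its trace is zero, so $\Delta\nu=0$. By the choice of $D$, we have $[\kappa W+\nu I]\ge0$. $\square$

For $q=\prod_{i=1}^\ell(z-t_i)$ as in Lemma 2, put $\tilde q=\prod_{i=1}^\ell(z-1/\bar t_i)$. On $\mathbf T$,

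$$\overline{q(z)}=\overline{q(0)}\,z^{-\ell}\,\tilde q(z).\tag{6}$$

**Proposition 1.** *Consider a bounded family of Laurent polynomials $T$ of degree at most $M$, each factored as in Lemma 2 with $\ell\le k$ and a common $\delta$. Let $\mathcal V$ be a finite dimensional complex space of kernels that are polynomial in $z,w$. Suppose that one can assign to each $T$ a kernel $F\in\mathcal V$, in such a way that these kernels form a bounded family and*

$$\tilde q(z)q(w)\ \text{divides}\ F,\qquad R:=z^MT-\Delta F\ \text{is a polynomial of degree}<2k.\tag{7}$$

*Then there is a real space $\mathcal W$ of Hermitian kernels, of dimension at most $2\dim\mathcal V+Ck^2r^2$, such that each $T$ is the diagonal of a positive kernel in $\mathcal W$.*

*Proof.* By (6), (7) and the polynomiality of $q\Theta^{-1}$, we can write $F=\Theta(z)^*W_1\Theta(w)$ with a kernel $W_1$. Then $U_1=z^MU-\Delta W_1$ is a Laurent polynomial, and $R=\Theta^*U_1\Theta$.

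Consequently $R\Theta^{-1}=\Theta^*U_1$ is a Laurent polynomial. It also equals $R\,(q\Theta^{-1})/q$, which is regular at zero and is $O(z^{2k-1})$ at infinity. So $R\Theta^{-1}$ is a polynomial of degree less than $2k$. Therefore the kernel

$$K=z^{-M}\big(F+R(z)\Theta(z)^{-1}\Theta(w)\big)$$

lies in a fixed complex space of dimension at most $\dim\mathcal V+2k(k+1)r^2$. Moreover,

$$K=\Theta(z)^*W\Theta(w),\qquad W=z^{-M}\big(W_1+U_1(z)\big),\qquad\Delta W=U.$$

The kernels $W$ form a bounded family. Indeed, they are obtained from $F$ and $R$ by multiplication with bounded Laurent polynomials and by exact division by $q$, $\tilde q$ and $\overline{q(0)}$. The first two divisors are monic and bounded, and $|q(0)|\ge2^{-k}$.

Replace $K$ and $W$ by their Hermitian parts. This preserves $K=\Theta(z)^*W\Theta(w)$ and $\Delta W=U$. The kernel $K$ now lies in a fixed real space whose dimension is at most twice the one above. Lemma 3 gives $\kappa$ and $\nu$, independent of $T$, such that

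$$\kappa K+\nu\,\Theta(z)^*\Theta(w)=\Theta(z)^*(\kappa W+\nu I)\Theta(w)$$

is positive. Its diagonal is $T$. Finally, $\Theta(z)^*\Theta(w)$ lies in a fixed real space of dimension $(k+1)^2r^2$. $\square$

### 4.2 The First Description

We must now solve (7) within a space of dimension about $m^{1/4}$. The tool is the following identity in four commuting symbols, which is checked by expansion:

$$\begin{aligned}\Phi&:=(X-\xi)(Y-\eta)\,(X^2-XY+Y^2+X\xi+Y\eta+\xi^2+\xi\eta+\eta^2)\\
&\phantom{:}=XY(X^2-XY+Y^2)+(X-Y)(Y^2\xi-X^2\eta)\\
&\qquad-(\xi+\eta)(X\eta^2+Y\xi^2)+\xi\eta(\xi^2+\xi\eta+\eta^2).\end{aligned}\tag{8}$$

Two features of the expansion are used. No term has degree two in $(X,Y)$. When $Y=X$, the first two terms reduce to $X^4$.

The use of digit expansions below follows the idea of Paterson and Stockmeyer [16]. The final elimination is a backward sweep in the manner of Baur and Strassen [2]. Let $\mathcal P$ denote the space of $r\times r$ polynomials in $z,w$ of degree at most $4k$ in each variable.

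**Lemma 4.** *For every $k\ge1$ there is a complex space $\mathcal V$ of polynomial kernels, of dimension at most $C(nk+k^2r^2)m^{1/4}$, with the following property. For every $\lambda$ and all monic polynomials $q,\tilde q$ of degree at most $k$, some $F\in\mathcal V$ satisfies (7) with $T=T_\lambda$ and $M=m$. These $F$ form a bounded family when $\lambda,q,\tilde q$ do.*

*Proof.* Let $e$ be the least positive integer with $e^4>2m$, and put

$$\mathcal E=\{0\}\cup\{l\,e^i\mid 1\le l<e,\ 0\le i\le3\}.$$

Then $|\mathcal E|=4e-3\le Cm^{1/4}$. Expansion in base $e$ writes every integer in $[0,2m]$ as a sum of four elements of $\mathcal E$. Also, every $c\in\mathcal E$ with $c\ge2$ is a sum $a+b$ of two smaller elements of $\mathcal E$, because $le^i=(l-1)e^i+e^i$ and $e^i=(e-1)e^{i-1}+e^{i-1}$. Fix one such pair $(a,b)$ for each $c$.

Introduce the vectors $X=(z^a)_{a\in\mathcal E}$ and $Y=(w^a)_{a\in\mathcal E}$. The polynomial $z^mT_i$ is a matrix-valued quartic form in $X$. Hence there are symmetric four-linear maps $Q_i$ with

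$$z^mT_i(z)=Q_i(X,X,X,X).$$

Put $Q_\lambda=Q_0+\sum_i\lambda_iQ_i$. For a homogeneous quartic expression in vectors, $Q[\,\cdot\,]$ means that $Q$ is applied to the four factors of each monomial. Since $Q$ is symmetric and multilinear, identities such as (8) remain valid under this operation.

Let $\mathcal V$ be spanned by the following kernels, where $\mathbf e_a$ are the coordinate vectors of $\mathbf C^{\mathcal E}$:

- $Q_i[XY(X^2-XY+Y^2)]$, for $0\le i\le n$;
- $z^lQ_i[(X-Y)Y^2\mathbf e_a]$ and $w^lQ_i[(X-Y)X^2\mathbf e_a]$, for $0\le i\le n$, $0\le l<k$ and $a\in\mathcal E$;
- the elements of $z^a\mathcal P$ and $w^a\mathcal P$ for $a\in\mathcal E$, and of $z^aw^b\mathcal P$ for the fixed pairs $(a,b)$.

Thus

$$\dim\mathcal V\le(n+1)(1+2k|\mathcal E|)+3|\mathcal E|(4k+1)^2r^2,$$

which is of the required order.

Now let $\xi(z)$ be the entrywise remainder of $X$ modulo $\tilde q(z)$, and let $\eta(w)$ be that of $Y$ modulo $q(w)$. Both have degree less than $k$. Start with $F=Q_\lambda[\Phi]$.

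The factored form of (8) shows that $\tilde q(z)q(w)$ divides $F$. The expanded form shows that $F\in\mathcal V$. Indeed, its first two terms are covered by the first two items of the list. Its last two terms have degree at most one in $(X,Y)$, and are covered by the third item. Setting $w=z$ gives $Y=X$, so the residual has the form

$$z^mT_\lambda-\Delta F=\sum_{c\in\mathcal E}\pi_c(z)z^c,\qquad\deg\pi_c<4k.\tag{9}$$

We remove the terms with $c\ge2$ in decreasing order of $c$. Let $c=a+b$ be the fixed decomposition. Divide $\pi_c=\tilde qq\,\sigma+\pi$ with $\deg\pi<2k$, and add to $F$ the kernel

$$\tilde q(z)q(w)\sigma(z)z^c+\pi(z)\big(z^a-\xi_a(z)\big)\big(w^b-\eta_b(w)\big).$$

This kernel lies in $\mathcal V$ and is divisible by $\tilde q(z)q(w)$. Its diagonal is

$$\pi_cz^c-\pi\eta_bz^a-\pi\xi_az^b+\pi\xi_a\eta_b .$$

The term with index $c$ therefore disappears from (9). Only the coefficients with the smaller indices $a,b,0$ change, and their degrees remain below $4k$.

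At the end the residual is $\pi_0+\pi_1z$, of degree at most $4k$. Write it as $\tilde qq\,\sigma+R$ with $\deg R<2k$, and add $\tilde q(z)q(w)\sigma(z)\in\mathcal P$ to $F$. This gives (7).

For fixed degrees of $q$ and $\tilde q$, the coefficients of $F$ are polynomials in $\lambda$ and in the coefficients of $q,\tilde q$. This proves the boundedness assertion. $\square$

**Theorem 1.** *If $\Omega$ is nonempty and bounded and the contact order is at most $k$, then*

$$\operatorname{aux}(\Omega)\le C\,(nk+k^2r^2)\,m^{1/4}.$$

*Proof.* Apply Lemma 2 at each point of the compact set $\overline\Omega$, and pass to a finite cover. This factors every $T_\lambda$, $\lambda\in\overline\Omega$, as in (5), with $\ell\le k$ and a common $\delta$. Lemma 4 supplies the hypothesis of Proposition 1, and Lemma 1 completes the proof. $\square$

Generically, the contact order is controlled by $n$.

**Corollary 1.** *Let $(A,B)$ be controllable with all controllability indices at least $\lfloor m/r\rfloor$. This holds for almost all pairs, and for every controllable pair when $r=1$. Fix any $\Sigma_1,\dots,\Sigma_n$. For almost every $\Sigma_0$ for which $\Omega$ is nonempty and bounded,*

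$$\operatorname{aux}(\Omega)\le C\,n^2r^2\,m^{1/4}.$$

*Proof.* See the Appendix. $\square$

### 4.3 The Second Description

When the contacts are simple, a Bezoutian can replace (8), and the number of states drops out.

**Theorem 2.** *If $\Omega$ is nonempty and bounded, the contact order is at most $k$, and the contacts are simple, then*

$$\operatorname{aux}(\Omega)\le C\,(nk+k^2r^2).$$

*Proof.* Put $M=m+2k$. Fix $\lambda^0\in\overline\Omega$, and let $t_1^0,\dots,t_\ell^0$ be the zeros of $\det T_{\lambda^0}$ on $\mathbf T$. At each of them the determinant of a Fejér–Riesz factor has a simple zero, so the null space of $T_{\lambda^0}$ is one-dimensional. Near these points, the least eigenvalue $\mu_\lambda(z)$ of $T_\lambda(z)$ is therefore analytic in $(\lambda,\arg z)$, with positive second derivative in $\arg z$.

For $\lambda\in\overline\Omega$ near $\lambda^0$, the function $\mu_\lambda$ has a local minimum $t_i\in\mathbf T$ near each $t_i^0$, with value $\epsilon_i\ge0$. Let $g$ and $\rho$ be the scalar polynomials of degree less than $2\ell$ with

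$$g(t_i)=\sqrt{\epsilon_i},\quad g'(t_i)=0,\qquad\rho(t_i)=0,\quad\rho'(t_i)=1.$$

Both are zero if $\ell=0$. The nodes stay separated, so $\rho$ is bounded and $g\to0$ as $\lambda\to\lambda^0$.

For $\lambda$ close enough to $\lambda^0$, the function $\mu_\lambda-|g|^2$ is convex in $\arg z$ on fixed small arcs around the $t_i^0$. It has a double zero at each $t_i$ and is positive outside the arcs. Hence

$$T:=T_\lambda-|g|^2I\ge0 .$$

Since $T\to T_{\lambda^0}$, Lemma 2 applies to $T$. As $\det T=|q|^2\det U$ vanishes at all the $t_i$, we have $q=\tilde q=\prod_i(z-t_i)$.

Let $R$ be the entrywise remainder of $z^MT$ modulo $q^2$. Put $P=z^MT-R$ and

$$F=\frac{\rho(z)P(w)-P(z)\rho(w)}{z-w}+P'(z)\rho(w)+P(z)\big(1-\rho'(w)\big).\tag{10}$$

This polynomial vanishes for $z=t_i$ and for $w=t_i$, because $P(t_i)=P'(t_i)=0$. Its diagonal is

$$(\rho'P-P'\rho)+P'\rho+P(1-\rho')=P.$$

Thus (7) holds.

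Formula (10) is linear in $P$ and affine in $\rho$. The polynomial $z^MT$ lies in the span of the $z^MT_i$ and the $z^{M+l}I$ with $|l|<2k$. Its contribution to $F$ therefore lies in a fixed space of dimension at most $(n+4k)(2k+1)$. The contribution of $R$ lies in $\mathcal P$. Neither space depends on $\lambda^0$.

Cover $\overline\Omega$ by finitely many such neighborhoods and apply Proposition 1. It represents every $T$ by a positive kernel in a space of dimension at most $C(nk+k^2r^2)$. Adding the positive kernel $\overline{g(z)}g(w)I$ restores the diagonal $T_\lambda$ and costs at most $4k^2$ further dimensions. Now apply Lemma 1. $\square$

**Remark.** The proofs of Theorems 1 and 2 use $\overline\Omega$ only as a compact set with interior on which $\mathbf H\ge0$ and the contact hypothesis holds. Frequency independent LMIs, such as $\lambda_i>0$, can therefore be kept outside $\mathbf H$ and appended to (4). The hypotheses are then needed only for the joint feasible set.

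## 5 A Lower Bound for All LMI Descriptions

In this section $r=1$ and $(A,B)$ is controllable. With $x=1/(1+\omega^2)\in[0,1]$, the function (3) becomes

$$p_\lambda(x)=f_0(x)+\sum_{i=1}^n\lambda_if_i(x).$$

The linear map $\Sigma_i\mapsto f_i$ is onto the space $\mathbf R[x]_m$ of polynomials of degree at most $m$. Indeed, by controllability, $\det(sI-A)$ and the entries of $\det(sI-A)(sI-A)^{-1}B$ form a basis of the real polynomials in $s$ of degree at most $m$. So all the functions $\omega^{2l}/(1+\omega^2)^m=(1-x)^lx^{m-l}$ occur. We regard $f_0,\dots,f_n$ as the data.

We use the following facts from real algebraic geometry [4]. Sets defined by first-order formulas over $\mathbf R$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic outside a relatively closed semialgebraic subset of smaller dimension. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

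**Lemma 5.** *There is a description $L$ with $\operatorname{aux}(\Omega)$ auxiliary variables such that*

1. *the set $S=\{(\lambda,y)\mid L(\lambda,y)\ge0\}$ is compact and projects onto $\overline\Omega$;*
2. *every affine function that is nonnegative on $S$ equals $\operatorname{tr}(b\,L(\cdot)\,b)$ for some real symmetric matrix $b$.*

*Proof.* Take a description with the fewest auxiliary variables. If $S$ lay in a hyperplane, its equation would involve $y$, since $\Omega$ is open. One variable could then be eliminated. So $S$ has an interior point.

If $u$ is a null vector of $L$ at that point, the affine function $u^*Lu$ has a local minimum equal to zero there, and so vanishes identically. Then $Lu=0$ on $S$, and hence everywhere. After removing such vectors, $L$ is positive definite at that point.

Suppose that $S$ is unbounded. It has a recession direction, necessarily of the form $(0,\zeta)$, and $N=L(0,\zeta)-L(0,0)\ge0$. Let $L_1$ be the compression of $L$ to $\ker N$. It is constant along $\zeta$, and $L\ge0$ implies $L_1\ge0$. If $L_1(\lambda,y)>0$, then $L(\lambda,y+\tau\zeta)>0$ for large $\tau$, so $\lambda\in\overline\Omega$. Such points are dense in $\{L_1\ge0\}$. Thus $L_1$ gives a description with fewer variables, a contradiction. So $S$ is compact, and (1) gives statement 1.

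By conic duality under strict feasibility [3], an affine function that is nonnegative on $S$ equals $\operatorname{tr}(ZL)+\tau$ with $Z\ge0$ and $\tau\ge0$. Append the constant block $1$ to $L$ and take $b=\operatorname{diag}(Z,\tau)^{1/2}$. $\square$

**Lemma 6.** *Let $\Gamma$ be a finite dimensional space of analytic functions $\gamma(s,t)$ on an open rectangle. If its restriction to every horizontal and every vertical line has dimension at most $d$, then $\dim\Gamma\le d^2$.*

*Proof.* Choose $s_0$ for which the restriction to the line $s=s_0$ has the largest dimension $d_1\le d$. Choose $t_1,\dots,t_{d_1}$ so that the evaluations at $(s_0,t_i)$ are linearly independent on $\Gamma$. For $s$ near $s_0$ the evaluations at $(s,t_i)$ remain independent. By maximality they span all evaluations at points $(s,t)$.

A function in $\Gamma$ that vanishes on the $d_1$ lines $t=t_i$ therefore vanishes on an open set, and so is zero. Vanishing on those lines amounts to at most $d_1d$ linear conditions. $\square$

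The next proof starts from dual certificates, as in [10], and chooses them analytically on an open set, in the spirit of [19]. Its main step is to differentiate these certificates with respect to $f_0$.

**Proposition 2.** *Fix $f_1,\dots,f_n$, an open ball $\mathcal O\subset\mathbf R[x]_m$ and an open interval $I\subset(0,1)$. Suppose that for every $f_0\in\mathcal O$ the set $\Omega$ is nonempty and bounded, and that*

$$\text{for all }s,t\in I\text{ there is a }\lambda\in\overline\Omega\text{ with }p_\lambda(s)=p_\lambda(t)=0.\tag{11}$$

*Then $\operatorname{aux}(\Omega)\ge2(m+1)^{1/4}-n-1$ for almost every $f_0\in\mathcal O$.*

*Proof.* Write $f$ for $f_0$. For fixed $D$ and $\alpha$, consider the set of $f\in\mathcal O$ that admit a description of size $D$, with $\alpha$ auxiliary variables and with properties 1 and 2 of Lemma 5. This set is semialgebraic, so it has measure zero unless it has interior. There are countably many pairs $(D,\alpha)$. It therefore suffices to assume that the set has interior and to prove

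$$m+1\le N^4/16,\qquad N:=n+1+\alpha .$$

Note that $N$ is the dimension of the space of affine functions of $v=(\lambda,y)$.

*Step 1: analytic certificates.* Select such descriptions $L_f$, and symmetric matrices $b_f(s)$ with

$$\operatorname{tr}\big(b_f(s)L_f(v)b_f(s)\big)=f(s)+\sum_i\lambda_if_i(s)\quad\text{for all }v,\tag{12}$$

semialgebraically in $f$ and $s$. After shrinking $\mathcal O$ and $I$, these selections are defined and analytic on $\mathcal O\times I$. Define affine functions of $v$ by

$$K_f(s,t)(v)=\operatorname{tr}\big(b_f(s)L_f(v)b_f(t)\big)=K_f(t,s)(v),$$

and put $E_f(s)=\operatorname{span}\{K_f(s,t)\mid t\in I\}$. If $L_f(v)\ge0$ and $p_\lambda(s)=0$, then (12) gives $L_f(v)b_f(s)=0$. In that case every function in $E_f(s)$ vanishes at $v$.

Choose $(f^*,s^*)$ at which $\dim E_f(s)$ takes its largest value $e$, and a basis $K_{f^*}(s^*,t_i)$, $1\le i\le e$. By continuity and maximality, the functions $K_f(s,t_i)$ form a basis of $E_f(s)$ for $f$ near $f^*$ and $s$ in an interval $I'$ around $s^*$. For these $f,s$ and all $t\in I$,

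$$K_f(s,t)=\sum_{i=1}^ec_i(f,s,t)\,K_f(s,t_i),$$

and the $c_i$ are analytic by Cramer's rule.

For $h\in\mathbf R[x]_m$, let $\dot K_h$ be the derivative of $K_f$ at $f^*$ in the direction $h$. Write $E(s)=E_{f^*}(s)$. Differentiation gives

$$\dot K_h(s,t)\equiv\sum_{i=1}^ec_i(f^*,s,t)\,\dot K_h(s,t_i)\pmod{E(s)}.\tag{13}$$

By (12), $\dot K_h(s,s)$ is the constant function $h(s)$.

*Step 2: a space of dimension $m+1$.* For $s<t$ in $I'$, use (11) to select semialgebraically a point $v(s,t)$ of the compact set $\{L_{f^*}\ge0\}$ at which $p_\lambda(s)=p_\lambda(t)=0$. The selection is analytic outside a semialgebraic set $Z\subset\{s<t\}$ of dimension at most one. The closure of $Z$ meets the diagonal in finitely many points. Hence, after shrinking $I'$, the selection is analytic on the whole triangle $s<t$. On this triangle put

$$\gamma_h(s,t)=\dot K_h(s,t)\big(v(s,t)\big).$$

Since $v(s,t)$ is bounded and $\dot K_h$ is continuous,

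$$\lim_{t\downarrow s}\gamma_h(s,t)=h(s).$$

So the linear map $h\mapsto\gamma_h$ is injective. By analyticity it remains injective after restriction to an open rectangle inside the triangle. Its image $\Gamma$ on that rectangle has dimension $m+1$.

*Step 3: restriction to lines.* Fix $s$. Every element of $E(s)$ vanishes at every $v(s,t)$. By (13), the function $\gamma_h(s,\cdot)$ is therefore determined linearly by the $e$ classes of $\dot K_h(s,t_i)$ modulo $E(s)$. So the restriction of $\Gamma$ to this line has dimension at most $e(N-e)\le N^2/4$.

The same bound holds for fixed $t$, because $K_f$ is symmetric and $E(t)$ also vanishes at $v(s,t)$. Lemma 6 gives $m+1\le(N^2/4)^2$. $\square$

Condition (11) holds near a point where two active frequencies merge. We say that the problem has a *flat contact* if there are $\lambda^0$ and $x_0\in(0,1)$ such that

$$p_{\lambda^0}=(x-x_0)^4u\ \text{ with }u>0\text{ on }[0,1],\qquad\operatorname{rank}\big(f_i^{(l)}(x_0)\big)_{1\le i\le n,\ 0\le l\le3}=4 .$$

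**Theorem 3.** *Let $r=1$ and $4\le n\le m$, and let $(A,B)$ be controllable. The data $(\Sigma_0,\dots,\Sigma_n)$ for which $\Omega$ is nonempty and bounded and the problem has a flat contact form a nonempty open set. For almost all data in this set,*

$$2(m+1)^{1/4}-n-1\ \le\ \operatorname{aux}(\Omega)\ \le\ C\,n^2m^{1/4}.$$

*Proof.* Example 1 below shows that the set is nonempty. Nonemptiness of $\Omega$ is an open condition. Given it, boundedness means that $\sum_i\lambda_if_i$ takes a negative value on $[0,1]$ for every unit vector $\lambda$. This condition is also open.

Consider a flat contact. The remainder of $p_\lambda$ modulo $(x-s)^2(x-t)^2$ is an affine function of $\lambda$ that depends continuously on $s,t$ and the data. For $s=t=x_0$ it vanishes at $\lambda^0$, and its linear part is onto by the rank condition. For all nearby data and all $s,t$ near $x_0$, it therefore vanishes at some $\lambda$ near $\lambda^0$. The quotient is then near $u$, hence positive on $[0,1]$, and so $\lambda\in\overline\Omega$.

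Taking $s=t=x_0$ proves openness, and general $s,t$ give (11). Proposition 2 and Fubini's theorem, applied on a countable family of neighborhoods, give the lower bound. The upper bound is Corollary 1. $\square$

Appending a constant identity block to $\mathbf H$ changes neither $\Omega$ nor $\det\mathbf H$. The Appendix shows that almost all of these problems have contact order at most $2n$ when $m>2n$. Hence the exponent $1/4$ in Theorem 1 is optimal for every fixed $r\ge1$, $n\ge4$ and $k\ge2n$.

## 6 Comparison with the KYP Description

For fixed $n$ and $r$, and a nonempty bounded feasible set, the results compare as follows.

| Description | Problems | Auxiliary variables |
|---|---|---|
| KYP lemma | all | $m(m+1)/2$ |
| Corollary 1 | almost all | $O(m^{1/4})$ |
| Any LMI (Theorem 3) | almost all with a flat contact, $r=1$ | at least $2m^{1/4}-n-1$ |
| Theorem 2 | simple contacts of bounded order | $O(1)$ |

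The new descriptions are still of KYP type. The Hermitian coefficient matrices with $\Delta K=0$ are exactly those of the form $\operatorname{diag}(P,0)-\operatorname{diag}(0,P)$, with zero blocks of order $r$. Thus (4) is the discrete-time KYP inequality of a long shift register, with the Lyapunov matrix $P$ confined to a small subspace. The realization is made larger, and this allows the storage function to have fewer free parameters.

The price is the size of the matrices. It is governed by the number $D$ in Lemma 3, which depends on $\beta/\delta$ and hence on the conditioning of the problem. We do not bound it in terms of $m,n,r$ alone. The results therefore concern what LMIs can express, and they do not show that (4) is solved faster than by the methods of [11, 12, 13, 21].

## 7 Examples

**Example 1 (Merging frequencies).** Let $4\le n\le m$, $f_0=1$ and $f_i=x^i-1/(i+1)$ for $1\le i\le n$. Then $p_\lambda$ runs through the polynomials of degree at most $n$ whose integral over $[0,1]$ equals one. So $\Omega$ is nonempty and bounded.

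The polynomial $80(x-\frac12)^4$ is one of the $p_\lambda$. A combination of $f_1,\dots,f_4$ that vanishes to order four at $\frac12$ is a multiple of this polynomial with integral zero, and so is zero. Hence the rank condition holds, and the problem has a flat contact.

Now take $n=4$ and replace $f_0$ by $1+h$. By the proof of Theorem 3 and Proposition 2, almost every sufficiently small $h\in\mathbf R[x]_m$ gives

$$2(m+1)^{1/4}-5\le\operatorname{aux}(\Omega)\le Cm^{1/4}.$$

In particular, no fixed number of auxiliary variables describes all projections of spectrahedra in $\mathbf R^4$, even with matrices of unlimited size.

**Example 2 (Separated resonances).** Let $\varphi_1,\dots,\varphi_n$ be smooth functions with disjoint supports in $(0,1)$ and $|\varphi_i|\le1$. Suppose that each takes each of the values $1$ and $-1$ exactly once, with nonzero second derivative there. Let $f_0,f_1,\dots,f_n$ be polynomials sufficiently close to $1,\varphi_1,\dots,\varphi_n$ in the $C^2$ norm.

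Then $\Omega$ is a slightly deformed cube. For $\lambda\in\overline\Omega$, a zero of $p_\lambda$ can occur only near an extremum of some $\varphi_i$ at which $\lambda_i\varphi_i$ is close to $-1$. There $p_\lambda''>0$, so each $i$ contributes at most one zero, and that zero is double. The contacts are thus simple and of order at most $2n$. Theorem 2 gives $\operatorname{aux}(\Omega)\le Cn^2$, however large the degrees are.

## 8 Summary

We asked how many auxiliary variables an exact LMI description of an IQC problem needs when the decision variables are few and the states are many. For nonempty bounded feasible sets, fixed $n$ and $r$, and unrestricted matrix size, order $m^{1/4}$ suffices for almost all data. This order is necessary for almost all scalar problems with a flat contact, and such problems exist as soon as $4\le n\le m$. Problems with simple contacts of bounded order need a number independent of $m$.

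We have not determined the optimal dependence on $n$ and $r$, the worst case over degenerate data, or the trade-off between the number of variables and the matrix size.

## Appendix: Proof of Corollary 1

If $m<(2n+1)r$, the claim follows from (2). Otherwise all controllability indices $\kappa_i$ are at least $2n+1$. We show that the contact order is then at most $2n$ for almost every $\Sigma_0$. Theorem 1 then gives the claim.

By Brunovský's theorem [5] and pole placement [6], state feedback and changes of basis bring $(A,B)$ to a direct sum of $r$ controllable single-input pairs, of orders $\kappa_1,\dots,\kappa_r$ and with all eigenvalues equal to $-1$. The $\Sigma_i$ undergo a fixed congruence. The function $\mathbf H$ undergoes a congruence by a rational matrix that is finite and invertible on the extended axis. Neither $\Omega$ nor the contact order changes.

In these coordinates, changing the block of $\Sigma_0$ that belongs to the $i$th pair adds an arbitrary polynomial $h_i(x)$ of degree at most $\kappa_i$ to the $i$th diagonal entry of $\mathbf H$, where $x=1/(1+\omega^2)$. The other entries are unchanged. Principal minors of $\mathbf H$ are real and even in $\omega$, and so are rational in $x$. A zero of multiplicity $\mu$ at a point $x\in[0,1]$ accounts for total multiplicity $2\mu$ in $\omega\in\mathbf R\cup\{\infty\}$.

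Fix $\lambda$. Call $h=(h_1,\dots,h_r)$ *bad* if $\mathbf H(\cdot,\lambda)+\operatorname{diag}h\ge0$ and its determinant either vanishes identically or has more than $2n$ zeros in $x\in[0,1]$, counted with multiplicity. We claim that the bad $h$ form a set of codimension at least $n+1$.

Let $d_i$ be the leading principal minors of this matrix, with $d_0=1$. Whenever $d_{i-1}\not\equiv0$, the Schur complement formula gives

$$s_i:=d_i/d_{i-1}=h_i-\phi_i,$$

where $\phi_i$ depends only on $h_1,\dots,h_{i-1}$. For bad $h$, the function $s_i$ lies between zero and the $i$th diagonal entry. It therefore has no pole on $[0,1]$, and its interior zeros have even multiplicity.

For bad $h$ we can select zeros of the $s_i$, with assigned multiplicities not exceeding the true ones, so that the total $J$ is $2n+1$ or $2n+2$ and every interior zero is assigned an even multiplicity. If no $s_i$ vanishes identically, this follows from $d_r=\prod_is_i$. Otherwise take the first $s_i$ that does, and assign multiplicity $2n+1$ to it at $x=0$.

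There are finitely many patterns of assigned multiplicities. Fix a pattern, the positions of its zeros, and $h_1,\dots,h_{i-1}$. Since $J\le\kappa_i+1$, Hermite interpolation shows that the conditions on $s_i$, if they can be met at all, confine $h_i$ to an affine subspace whose codimension is the multiplicity assigned to $s_i$. Together the conditions have codimension at least $J$. At most $\lfloor J/2\rfloor$ positions are free to vary. The bad set thus has codimension at least $J-\lfloor J/2\rfloor=n+1$, which proves the claim.

All these sets are semialgebraic, jointly in $\lambda$ and $h$. Their union over $\lambda\in\mathbf R^n$ therefore has codimension at least one. By Fubini's theorem, almost every $\Sigma_0$ gives contact order at most $2n$. $\square$
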